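# Random Challenge Bases for Every Interaction Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

The KOLO shell measures $2P+1$ fixed routes through a network with $P$ monitored boundaries. It identifies a pairwise route model only when every component of the interaction graph is a tree or is odd-unicyclic. Other graphs need tailored repairs. We remove this restriction by drawing the shell at random. There are two random route sequences, neither depending on the graph, such that for every graph $G=([P],E)$ the first $P+1+|E|$ routes of one of them identify the model with probability $1-O(P^{-c})$. No smaller number of routes can identify it.

This follows from a threshold theorem for arbitrary interaction models of bounded order. A model with $q$ parameters is identified by $N\ge q$ uniform routes with probability tending to one if and only if $(N-q+\sigma)/\sqrt N\to\infty$, where $\sigma$ measures how far the family of interactions is from being invariant under a shift. We also give a formula for the shell nullity and, for pairwise models, the identification probability up to a polynomially small error. The theorem extends Luh's recent nonsingularity theorem from complete Boolean tensor powers to all bounded-degree supports, and classifies the supports for which nonsingularity fails.

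## 1 Introduction

A checkpoint of a neural network can be challenged by holding some of its internal representations fixed and rebuilding the rest. With $P$ monitored boundaries, each *route* $S\subseteq[P]$ gives an objective value $F(S)$. Few routes can be executed, so the other values must be inferred from a declared model of how boundaries interact.

Anonymous (2026) propose the KOLO shell, which consists of the empty route, the singletons and their complements. Their Theorem 6 concerns the model

$$F(S)=c_0+\sum_{i\in S}a_i+\sum_{\{u,v\}\in E,\ \{u,v\}\subseteq S}b_{uv}\tag{1}$$

on a known graph $G=([P],E)$. KOLO leaves $|E|-P+b(G)$ directions undetermined, where $b(G)$ counts the bipartite components. This number is zero only if all components are trees or odd-unicyclic. Otherwise that many further routes must be selected from the structure of $G$. The total cost is $q+b(G)$, where $q=P+1+|E|$ is the number of parameters.

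If every route may be tailored to $G$, identification is easy: measure the empty route, the singletons and the edges. A shell is useful because it can be executed without reference to the graph. We therefore ask: *which models are identified, at their parameter count, by routes drawn without looking at the model?*

This is a singularity problem for a square random matrix with strongly dependent entries. For main effects alone, it is settled by the theorem of Komlós (1967). For complete tensor powers of fixed order, it was posed by Baldi and Vershynin (2019) and settled by Luh (2026). An arbitrary model has no symmetry between its boundaries, and the analogous statement can be false. We determine exactly when it holds.

**Contributions.**

- We prove a necessary and sufficient condition for random routes to identify any model of bounded order, together with a formula for the shell nullity (Theorems 4 and 5).
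- For graphs, we show that $q$ independent routes succeed with high probability precisely when the edit distance from $G$ to every spanning star is much larger than $\sqrt q$ (Corollary 6).
- We give a shell with the size and complement structure of KOLO that identifies each graph KOLO does, and almost all other graphs with $P$ edges. With one bit of information about $G$, every graph is identified from exactly $q$ routes. Both statements hold with high probability (Theorem 7).

**Note:** Appendix A collects the notation. The proofs are in Appendices B–G.

## 2 From routes to a sign matrix

Encode a route $S$ by $x\in\Omega=\{\pm1\}^P$, with $x_i=-1$ exactly when $i\in S$. The complementary route is then $-x$. Let $\mu$ be the uniform measure on $\Omega$. Write $x^A=\prod_{i\in A}x_i$, and write $A+T$ for symmetric difference, so that $x^Ax^T=x^{A+T}$.

**Definition 1** (Model and identification). A *model of order $d$* is a nonempty family $\Lambda$ of subsets of $[P]$, each of size at most $d$. It has $q=|\Lambda|$ parameters and function space $V=\operatorname{span}\{x^A:A\in\Lambda\}$. A shell $X_1,\dots,X_N\in\Omega$ has matrix $M=(X_t^A)_{t\le N,\,A\in\Lambda}$ and *nullity* $\nu=q-\operatorname{rank}M$. It *identifies* the model if $\nu=0$. An *independent shell* consists of independent uniform routes.

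Identification requires $N\ge q$. If $\Lambda$ is closed under taking subsets, then $V$ is also spanned by the corresponding $0/1$ monomials. In particular, (1) is the model $\Lambda_G=\{\varnothing\}\cup\{\{i\}:i\in[P]\}\cup E$.

**Definition 2** (Shift defect and margin). Let $\Lambda+T=\{A+T:A\in\Lambda\}$, and put

$$s(T)=|\Lambda\setminus(\Lambda+T)|,\qquad \sigma=\sigma(\Lambda)=\min_{T\ne\varnothing}s(T),\qquad \gamma=N-q+\sigma .$$

We call $\sigma$ the *shift defect* and $\gamma$ the *margin*. For independent uniform signs $\xi_t$, set

$$\omega(N,\gamma)=\mathbb P(|\xi_1+\dots+\xi_N|\le\gamma).$$

## 3 When random routes determine the model

### 3.1 Counting parameters is not always enough

Let $G$ be a spanning star with center $1$. Then (1) consists of two unrelated affine functions of the other coordinates, one on each half $x_1=\pm1$ of the cube. Each half needs $P$ routes, and $2P$ independent routes rarely split evenly. A similar obstruction arises whenever a shift nearly preserves $\Lambda$.

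**Proposition 3** (Parity obstruction). *An independent shell of $N\ge q$ routes identifies $\Lambda$ with probability at most $\omega(N,\gamma)$.*

### 3.2 Parity imbalance is the only obstruction

**Theorem 4** (Identification threshold). *For every $d\ge1$ there are $c,C>0$ such that, for every model of order $d$ and every independent shell of $N\ge q$ routes,*

$$\mathbb P(\nu=0)\ge1-CN^{-c}-Ce^{-c\gamma^2/N}.\tag{2}$$

*If $d\le2$, then also*

$$\omega(N,\gamma)-CN^{-c}\le\mathbb P(\nu=0)\le\omega(N,\gamma).\tag{3}$$

*Consequently, along any sequence of models of fixed order with $N\ge q$ and $N\to\infty$,*

$$\mathbb P(\nu=0)\to1\quad\Longleftrightarrow\quad\frac{N-q+\sigma}{\sqrt N}\to\infty .$$

The constants do not depend on $P$ or on the pattern of interactions. Thus $q+\lceil\sqrt{q\log q}\,\rceil$ routes suffice with high probability for every model of bounded order. Exactly $q$ routes suffice if and only if $\sigma/\sqrt q\to\infty$.

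The threshold comes from a formula for the nullity itself. For $Z\subseteq\Omega$, let

$$U_Z=\{f\in V:f=0\text{ on }Z\},\qquad N(Z)=|\{t:X_t\in Z\}|.$$

Routes in $Z$ impose no condition on $U_Z$. Hence every shell satisfies

$$\nu\ge\dim U_Z-N(\Omega\setminus Z).\tag{4}$$

A subgroup $\Gamma$ of $(2^{[P]},+)$ divides $\Omega$ into $|\Gamma|$ *cells* of equal measure, according to the values of $(x^T)_{T\in\Gamma}$.

**Theorem 5** (Nullity of an independent shell). *For every $d\ge1$ there are $c,C>0$ with the following property. Each model of order $d$ has a subgroup $\Gamma$ of order at most $2^{4d}$ such that, for every $N\ge q$, with probability at least $1-CN^{-c}$,*

$$\nu=\max\{\dim U_Z-N(\Omega\setminus Z):Z\text{ is a union of cells of }\Gamma\}.\tag{5}$$

The proof has three steps.

1. When $\sigma$ is large, a nonzero function that vanishes on nearly $q$ random routes vanishes on only a small fraction of the cube (Appendices C and D).
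2. Every linear dependency among the rows of $M$ involves at least $q/\operatorname{polylog}q$ rows (Appendix E).
3. The shifts that nearly preserve $\Lambda$ form a group $\Gamma$. Applying the first two steps inside each cell and averaging over rows gives (5) (Appendix F).

## 4 What replaces the tree condition

### 4.1 Independent routes fail only near a spanning star

Let $\Delta$ be the maximum degree of $G$.

**Corollary 6** (Identification probability of a graph). *For every graph $G$,*

$$\sigma(\Lambda_G)=(P-1-\Delta)+(|E|-\Delta).$$

*This is the least number of edge insertions and deletions that turn $G$ into a spanning star. An independent shell of $N\ge P+1+|E|$ routes identifies (1) with probability $\omega(N,N-2\Delta-2)-O(N^{-c})$.*

Cycles and their parities, which decide whether KOLO succeeds, do not enter this formula.

### 4.2 Keeping a random set and leaving the same set

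Complementary routes balance every boundary exactly, which removes the obstruction for stars. Let $Y_{P+1}$ be the empty route, and let all other $Y_t$ be independent and uniform. The *mirrored sequence* is

$$Y_1,\dots,Y_P,\ -Y_1,\dots,-Y_P,\ Y_{P+1},Y_{P+2},\dots$$

Its first $2P+1$ routes are KOLO with the singletons replaced by random sets. Let $\kappa$ be the largest number of common neighbors of two distinct vertices of $G$.

**Theorem 7** (Every graph at the parameter count). *There are absolute constants $c,C>0$ such that, for each graph $G$ on $P\ge3$ vertices, each of the following holds with probability at least $1-CP^{-c}$.*

*(i) If $|E|\le P$ and $\kappa\le P/2-P^{2/3}$, the first $2P+1$ mirrored routes identify (1).*

*(ii) Use independent routes if $2\Delta\le|E|+P/2$, and mirrored routes otherwise. Then the first $P+1+|E|$ routes identify (1).*

Part (ii) has no hypothesis on $G$, and its route count is the least possible. In part (i), the bound $|E|\le P$ is necessary for any shell of that size. Every graph identified by KOLO has $|E|\le P$ and $\kappa\le1$, so part (i) covers it for large $P$.

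A uniformly random graph with $P$ edges contains $K_{2,3}$ with probability $O(1/P)$. Averaging part (i) therefore gives a *fixed* shell of $2P+1$ routes that identifies all but an $O(P^{-c})$ fraction of these graphs. On the same graphs, KOLO needs $b(G)$ repairs. This is at least the number of isolated vertices, whose mean is $(e^{-2}+o(1))P$.

**Scope.** The model must be chosen independently of the random shell. The exponent $c$ is small, so the bounds are asymptotic, whereas the KOLO criterion is exact for every $P\ge3$. We prove identification and give no bound on conditioning. Once $\nu=0$, the reconstruction intervals of Anonymous (2026, Theorem 4) apply to every route, with leverage computed from the realized shell.

## 5 Related work

The closest result is that of Luh (2026): for fixed $d$, random Boolean tensor powers $x^{\otimes d}$ are independent up to the exact dimension of their span, with probability tending to one. This is the model $\{A:|A|\le d,\ |A|\equiv d \bmod 2\}$. It has $\sigma\ge\binom{P-2d}{d}=(1-o(1))q$, so Theorem 4 contains that statement. We claim no improvement in the error rate for this case. Earlier, Abbe, Shpilka and Wigderson (2015) proved independence for slightly fewer rows than the dimension, a result used by Baldi and Vershynin (2019). For main effects, Tikhomirov (2020) gives the sharp exponential rate. Choi and Kim (2010) recover unknown graphs from additive queries, with query counts that are optimal up to constant factors.

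Several tools are borrowed. Combining long dependencies with anticoncentration goes back to Komlós, and polynomial anticoncentration was brought to singularity problems by Costello, Tao and Vu (2006). We use the inequality of Meka, Nguyen and Vu (2016). Lowering a degree by fixing a maximal disjoint family of monomials follows Razborov and Viola (2013). Lemma 8 is a finite version of the trace argument of Landau (1967). Mirroring is the classical foldover of factorial design (Box, Hunter and Hunter, 2005).

**Conclusion.** The restriction to trees and odd-unicyclic graphs comes from the choice of singletons and their complements. Random routes identify every bounded-order model at its parameter count unless a shift nearly preserves the model. For graphs, mirroring handles the remaining cases.

## AI Use Disclosure

This paper was written by an AI system. Its proofs have not been refereed or machine-checked.

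## A Table of notation

| Term | Meaning |
|---|---|
| $\Lambda$, $q$, $V$ | Interaction family, its size, and its function space |
| $M$, $N$, $\nu$ | Shell matrix, number of routes, and nullity |
| $s(T)$, $\sigma$ | Number of members of $\Lambda$ outside $\Lambda+T$, and its minimum over $T\ne\varnothing$ |
| $\gamma$ | The margin $N-q+\sigma$ |
| $U_Z$, $N(Z)$ | Functions in $V$ vanishing on $Z$, and number of routes in $Z$ |
| Dependency | A vector $w\in\mathbb R^N$ with $w^\top M=0$ |
| $\Delta$, $\kappa$ | Maximum degree and maximum codegree of $G$ |

## B Standing conventions and cited facts

Constants $c,C>0$ and the meaning of "large" depend only on $d$. Polynomials are real and multilinear, and the zero polynomial has degree $0$. We use three known facts.

**Support.** A nonzero polynomial $f$ of degree at most $d$ satisfies $\mu(f\ne0)\ge2^{-d}$ (O'Donnell, 2014, Chapter 3).

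**Concentration.** Let $D_1,\dots,D_t\in\{0,1\}$ be adapted, with means $p_1,\dots,p_t$ conditional on the past. For $u\ge0$, the Azuma–Hoeffding inequality gives

$$\mathbb P\Big(\sum_{j\le t}(p_j-D_j)\ge u\Big)\le e^{-2u^2/t}.\tag{6}$$

**Anticoncentration** (Meka, Nguyen and Vu, 2016, Theorem 1.6, after rescaling). Suppose $f$ has degree $k\ge1$ and has $r\ge2$ pairwise disjoint monomials of degree $k$ with nonzero coefficients. Then, for an absolute constant $B$,

$$\mu(f=0)\le Bk^{4/3}\sqrt{\log r}\;r^{-1/(4k+1)}.\tag{7}$$

## C The parity obstruction and a dimension bound

*Proof of Proposition 3.* Choose $T\ne\varnothing$ with $s(T)=\sigma$. The family $\Lambda\cap(\Lambda+T)$ splits into $(q-\sigma)/2$ pairs $\{A,A+T\}$. For either sign, the functions $x^A(1\pm x^T)$, one for each pair, are independent members of $V$ supported on $\{x^T=\pm1\}$. By (4), identification requires at least $(q-\sigma)/2$ routes in each half. Equivalently, $|\sum_tX_t^T|\le\gamma$. The $X_t^T$ are independent uniform signs. □

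**Lemma 8** (Dimension bound). *If $\mu(Z)=z$, then $\dim U_Z\le q(1-z)-\sigma z(1-z)$.*

*Proof.* Let $g$ be the indicator of $\Omega\setminus Z$, with Fourier coefficients $\hat g(T)$. The symmetric matrix $H=(\hat g(A+A'))_{A,A'\in\Lambda}$ represents multiplication by $g$ followed by orthogonal projection onto $V$. It fixes every member of $U_Z$, so

$$\dim U_Z\le\operatorname{tr}H^2=\sum_T\hat g(T)^2\,(q-s(T)).$$

Parseval's identity gives $\sum_T\hat g(T)^2=1-z$ and $\sum_{T\neq\varnothing}\hat g(T)^2=z(1-z)$. □

## D Functions that vanish on the shell have few zeros

For $I\subseteq[P]$ and $y\in\{\pm1\}^I$, let $f_y$ be the polynomial obtained from $f$ by setting $x_I=y$. Put $Z_I(f)=\{x:f_{x_I}\equiv0\}$. This is a subset of $\{f=0\}$.

**Lemma 9** (Most zeros are decided by few coordinates). *There is $K=K(d)\ge1$ with the following property. For every $f$ of degree at most $d$ and every $0<\varepsilon\le1/2$, some set $I$ of at most $\varepsilon^{-K}$ coordinates occurring in $f$ satisfies $\mu(f=0)\le\mu(Z_I(f))+\varepsilon$.*

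*Proof.* Choose an integer $2\le r\le\varepsilon^{-C}$ for which the right side of (7) is at most $\varepsilon/d$ for all $1\le k\le d$. We construct $\varnothing=I_d\subseteq\dots\subseteq I_0$ such that

$$\mu\{x:f(x)=0,\ \deg f_{x_{I_k}}>k\}\le(d-k)\varepsilon/d.\tag{8}$$

This holds for $k=d$.

Given $I_k$ with $k\ge1$, call $y\in\{\pm1\}^{I_k}$ *reducible* if $f_y$ has degree at most $k$ and does not have $r$ disjoint monomials of degree $k$. For such $y$, the union $J_y$ of a maximal disjoint family of these monomials has at most $dr$ coordinates and meets all of them.

All the $f_y$ lie in a space of dimension at most $(|I_k|+1)^d$, spanned by the coefficient polynomials of the monomials in $x_{I_k}$. Choose at most that many reducible $y$ whose polynomials span all reducible $f_y$. Form $I_{k-1}$ by adding their sets $J_y$ to $I_k$. Every degree-$k$ monomial of every reducible $f_y$ then meets $I_{k-1}\setminus I_k$. Fixing these coordinates therefore leaves degree at most $k-1$.

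Hence a point counted by (8) at level $k-1$ has $x_{I_k}$ not reducible. Either it was already counted at level $k$, or $f_{x_{I_k}}$ has degree $k$ and has $r$ disjoint monomials of that degree. By (7), the second case contributes at most $\varepsilon/d$. This completes the construction.

Take $I=I_0$. A constant polynomial with a zero is identically zero, so (8) gives the measure bound. The size bound follows from $|I_{k-1}|+1\le2dr(|I_k|+1)^d$. □

**Proposition 10** (Zeros of kernel functions). *There is $\alpha=\alpha(d)\in(0,1/4]$ with the following property. Let $\Lambda$ have order $d$ with $q$ large, and draw $t\ge1$ independent uniform routes. With probability at least $1-e^{-\sqrt q}$, every nonzero $f\in V$ that vanishes on all of them satisfies*

$$\sigma\,\mu(f=0)\le2^d\big[(q-t)_++3q^{1-\alpha}\big].$$

*Proof.* Discarding routes, we may assume $t\le q$. Set

$$\alpha=\frac1{8K(d+1)},\qquad\varepsilon=q^{-\alpha},\qquad k=\lfloor\varepsilon^{-K}\rfloor .$$

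Let $\mathcal Z$ consist of the sets $Z_I(f)$, where $f\in V$ and $I$ is a set of at most $k$ coordinates occurring in $\Lambda$.

We first count $\mathcal Z$. There are at most $(dq+1)^k$ choices of $I$. For fixed $I$, the set $Z_I(f)$ is the common zero set of polynomials of degree at most $d$ in $x_I$. Let $\phi(y)$ be the vector of all monomials of degree at most $d$ at $y\in\{\pm1\}^I$. Such a common zero set contains each $y$ for which $\phi(y)$ lies in the span of the vectors of its members. It is therefore determined by at most $(k+1)^d$ of its members. For large $q$,

$$|\mathcal Z|\le(dq+1)^k(2^k+1)^{(k+1)^d}\le e^{q^{1/4}}.$$

Fix $Z\in\mathcal Z$. Let $W_j$ be the space of functions in $U_Z$ that vanish at $X_1,\dots,X_j$, and let $D_j=\dim W_{j-1}-\dim W_j$. The conditional mean $p_j$ of $D_j$ is the measure of the set on which some member of $W_{j-1}$ is nonzero. Also $\sum_jD_j\le\dim U_Z$. By (6) and a union bound, with probability at least $1-e^{-\sqrt q}$,

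$$\sum_{j\le t}p_j\le\dim U_Z+q^{3/4}\qquad\text{for all }Z\in\mathcal Z.\tag{9}$$

Assume (9), and let $f\ne0$ in $V$ vanish on the routes. Lemma 9 gives $Z\in\mathcal Z$ with $Z\subseteq\{f=0\}$ and $\mu(f=0)\le z+\varepsilon$, where $z=\mu(Z)$. For this $Z$, the function $f$ belongs to every $W_j$, so $p_j\ge1-z-\varepsilon$. Combining (9) with Lemma 8 gives

$$t(1-z-\varepsilon)\le q(1-z)-\sigma z(1-z)+q^{3/4}.$$

Thus $\sigma z(1-z)\le q-t+2q^{1-\alpha}$. To finish, use $1-z\ge\mu(f\ne0)\ge2^{-d}$ and $\sigma\varepsilon\le q^{1-\alpha}$. □

## E Dependencies involve many routes

Let $R$ be a finite set. Call a subspace $W\subseteq\mathbb R^R$ *full* if it contains a vector with no zero coordinate. Put $\Phi(W)=2^{\dim W}$ if $W$ is full, and $\Phi(W)=0$ otherwise.

**Lemma 11** (Exposing one boundary). *Let $Y$ be a real matrix of rank $r$ with rows $Y_t$, $t\in R$. For uniform $\xi\in\{\pm1\}^R$, let $W_\xi=\{w\in W:\sum_t\xi_tw_tY_t=0\}$. Then $\mathbb E\,\Phi(W_\xi)\le2^{-r}\Phi(W)$.*

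*Proof.* Choose $r$ rows that form a basis of the row space, and condition on the signs of the other rows. In this basis, the defining equation becomes $r$ equations $\xi_tw_t=\lambda_t(w)$, one for each basis row. The linear functionals $\lambda_t$ depend only on the conditioned signs.

Impose these equations one at a time. Let $W'$ be the current space, and let $W'_\pm=\{w\in W':\pm w_t=\lambda_t(w)\}$. We claim that

$$\Phi(W'_+)+\Phi(W'_-)\le\Phi(W').$$

If $W'$ is not full, all three terms vanish. If $W'$ is full and both subspaces are proper, each contributes at most $\Phi(W')/2$. If one of them equals $W'$, then $w_t=0$ on the other, which is therefore not full. This proves the claim, so each equation multiplies the expectation by at most $1/2$. □

**Proposition 12** (No short dependencies). *Let $\Lambda$ have order $d\ge0$. Suppose $\ell\ge\max(8d,1)$ and $N,q\le2^\ell$. With probability at least $1-2^{2d\ell-\ell^2}$, every set of at most $q/\ell^{3d}$ rows of the matrix of an independent shell is linearly independent.*

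*Proof.* We use induction on $d$. For $d=0$ we have $q=1$, and single rows are nonzero. Let $d\ge1$. We may assume $q\ge\ell^{3d}$, since otherwise there is nothing to prove.

Number the coordinates in decreasing order of how many members of $\Lambda$ contain them. Define

$$\Lambda_v=\{A\setminus\{v\}:A\in\Lambda,\ \max A=v\},\qquad q_v=|\Lambda_v|.$$

Then $\sum_vq_v\ge q-1\ge q/2$. The ordering gives $q_v\le dq/v$, and counting subsets of $[v-1]$ gives $q_v\le v^{d-1}$. Hence $q_v^d\le(dq)^{d-1}$, so $q_v\le dq^{1-1/d}$.

For a nonempty set $R$ of rows, let $r_v(R)$ be the rank of $(X_t^A)_{t\in R,\,A\in\Lambda_v}$. Apply the induction hypothesis to the at most $q$ nonempty families $\Lambda_v$. Their rows are nonzero, and $\max(1,\lfloor u\rfloor)\ge u/2$. So, outside an event of probability $2^{(2d-1)\ell-\ell^2}$,

$$r_v(R)\ge\min\Big(|R|,\frac{q_v}{2\ell^{3d-3}}\Big)\qquad\text{for all }v\text{ and }R.$$

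For $1\le|R|\le q/\ell^{3d}$, summing over $v$ gives

$$\sum_vr_v(R)\ge\frac q2\min\Big(\frac{|R|}{dq^{1-1/d}},\frac1{2\ell^{3d-3}}\Big)\ge|R|\,\ell^3\min\Big(\frac1{2d},\frac14\Big)\ge2|R|\ell^2.\tag{10}$$

Now fix $R$, and expose the routes one coordinate at a time. Let $W_v\subseteq\mathbb R^R$ be the annihilator of the columns indexed by nonempty $A\in\Lambda$ with $\max A\le v$, so that $W_0=\mathbb R^R$. Both $W_{v-1}$ and the matrix of $\Lambda_v$ are determined before coordinate $v$ is exposed. By Lemma 11,

$$\Phi(W_v)\,2^{r_1(R)+\dots+r_v(R)}$$

is a nonnegative supermartingale starting at $2^{|R|}$.

If $R$ is the support of a dependency, then $W_P$ is full. By Markov's inequality, this occurs together with $\sum_vr_v(R)\ge2|R|\ell^2$ with probability at most $2^{|R|-2|R|\ell^2}$. The sum over all nonempty $R$ is at most

$$\sum_{j\ge1}2^{j(\ell+1-2\ell^2)}\le2^{-\ell^2}.$$

Adding the probability that (10) fails completes the induction. □

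## F The nullity formula and the threshold

*Proof of Theorem 5.* If $\nu=0$, then (5) holds for every $\Gamma$, by (4) and the choice $Z=\Omega$. While the kernel is nonzero, each new route lowers its dimension with probability at least $2^{-d}$. So if $N>2^{d+1}q$, inequality (6) gives $\mathbb P(\nu>0)\le e^{-cN}$. Bounded values of $N$ are absorbed by $C$.

We may therefore take $\Gamma$ trivial when $q$ is bounded. From now on, assume that $q$ is large and $q\le N\le2^{d+1}q$.

**The group of approximate shifts.** Let $J$ be the set of coordinates lying in at least $q/4$ members of $\Lambda$. Then $|J|\le4d$. If $s(T)\le q/2$, then $\Lambda$ contains at least $q/4$ disjoint pairs $\{A,A+T\}$, and each $i\in T$ lies in one member of every pair. Hence $T\subseteq J$. In particular, at most $2^{4d}$ sets $T$ have $s(T)\le q/2$.

Let $\alpha=\alpha(5d)$ be given by Proposition 10, and put $\beta=\alpha/(2^{4d}+2)$. Consider the disjoint intervals

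$$\big(q^{1-\alpha+j\beta},\ q^{1-\alpha+(j+1)\beta}\big],\qquad j=0,\dots,2^{4d}.$$

They lie below $q/2$, so one of them contains no value $s(T)$. Call it $(a,aq^\beta]$, and note that $q^{3/4}\le q^{1-\alpha}\le a\le q^{1-2\beta}$. Define

$$\Gamma=\{T:s(T)\le a\},\qquad h=|\Gamma|\le2^{4d}.$$

Since $s(T+T')\le s(T)+s(T')$ and $2a\le aq^\beta$, the family $\Gamma$ is a group. Every $T\notin\Gamma$ has $s(T)>aq^\beta$.

**The model inside a cell.** Row-reduce a basis of $\Gamma$ over $\mathbb F_2$. Each coset of $\Gamma$ has exactly one member that avoids the pivot coordinates. The nonpivot coordinates parametrize each cell as a cube.

The families

$$\Lambda_0=\bigcap_{T\in\Gamma}(\Lambda+T),\qquad\Lambda_1=\bigcup_{T\in\Gamma}(\Lambda+T)$$

are unions of cosets. They satisfy $\Lambda_0\subseteq\Lambda\subseteq\Lambda_1$, and each differs from $\Lambda$ in at most $ha$ members. Let $\Lambda^-$ and $\Lambda^+$ consist of their respective members that avoid the pivots. These are models of order $5d$ on the smaller cube, and

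$$\frac q{2h}\le|\Lambda^-|\le|\Lambda^+|\le\min\Big(q,\frac qh+a\Big).\tag{11}$$

A nonempty $T$ that avoids the pivots is not in $\Gamma$. For such $T$,

$$h\,|\Lambda^+\setminus(\Lambda^++T)|=|\Lambda_1\setminus(\Lambda_1+T)|\ge s(T)-ha .$$

It follows that

$$\sigma(\Lambda^+)\ge aq^\beta/(2h).\tag{12}$$

On a cell $Q$, monomials from the same coset agree up to sign. So the restriction of any $f\in V$ to $Q$ belongs to the space of $\Lambda^+$.

The indicator of $Q$ has the form $\mathbf 1_Q=h^{-1}\sum_{T\in\Gamma}\pm x^T$. Hence $\mathbf 1_Qx^A\in V$ for all $A\in\Lambda^-$. So the restriction of any dependency to the routes in $Q$ is a dependency for $\Lambda^-$.

**Three likely events.** By (6), with probability at least $1-he^{-c\sqrt q}$, every cell receives at least $q/h-q^{3/4}$ routes. Condition on any assignment of routes to cells with this property. The routes are then independent and uniform in their cells.

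Next, apply Proposition 12 to $\Lambda^-$ in each cell, with $\ell=\log_2N$. By (11), we have $|\Lambda^-|/\ell^{15d}>q^{1-\beta/2}$. So, with probability at least $1-1/q$:

(a) Every dependency has, in each cell, either no nonzero entry or more than $q^{1-\beta/2}$ of them.

Finally, let $Z$ be a union of cells, and let $X_t$ lie in a cell $Q\subseteq Z$. Define

$$W_{Z,t}=\{f\in V:f(X_u)=0\text{ for all }u\ne t\text{ with }X_u\in Z\}.$$

Call $(Z,t)$ *accidental* if every member of $W_{Z,t}$ vanishes at $X_t$, although some member does not vanish identically on $Q$.

To bound the probability of this event, expose all routes except $X_t$. By (11), at least $|\Lambda^+|-3a$ of them lie in $Q$. They satisfy the conclusion of Proposition 10 for $\Lambda^+$, except with probability $e^{-c\sqrt q}$. Suppose they do, and fix a member $f$ of $W_{Z,t}$ that is not identically zero on $Q$, if there is one. By (12), the conditional probability that $f(X_t)=0$ is at most

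$$\frac{2^{5d}(3a+3q^{1-\alpha})}{aq^\beta/(2h)}\le Cq^{-\beta}.$$

There are at most $2^hN\le Cq$ pairs $(Z,t)$, so the expected number of accidental pairs is at most $Cq^{1-\beta}$. By Markov's inequality, with probability at least $1-Cq^{-\beta/2}$:

(b) At most $q^{1-\beta/2}$ pairs are accidental.

**Computing the rank.** Assume (a) and (b). Let $Z$ be the union of the cells in which some dependency has a nonzero entry. Let $W$ be the space of $f\in V$ that vanish at all routes in $Z$. We show that $W=U_Z$.

Take a cell $Q\subseteq Z$ and a dependency $w$ with a nonzero entry in $Q$. By (a) and (b), there is an index $t$ such that $X_t\in Q$, $w_t\ne0$, and $(Z,t)$ is not accidental. The vector $w$ is supported on routes in $Z$, so row $t$ is a linear combination of the other rows from $Z$. Every member of $W_{Z,t}$ therefore vanishes at $X_t$. Since $(Z,t)$ is not accidental, every member vanishes on all of $Q$. As $W\subseteq W_{Z,t}$ and $Q$ was arbitrary, we get $W\subseteq U_Z$. The reverse inclusion is immediate.

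The rows from $Z$ thus have rank $q-\dim U_Z$. The other rows occur in no dependency, so

$$\operatorname{rank}M=q-\dim U_Z+N(\Omega\setminus Z).$$

Equality holds in (4) for this $Z$, which proves (5). The total failure probability is at most $Cq^{-\beta/2}\le CN^{-c}$. □

*Proof of Theorem 4.* As in the preceding proof, we may assume that $q$ is large and $N\le2^{d+1}q$. We use the group $\Gamma$ constructed there.

The choices $Z=\varnothing$ and $Z=\Omega$ contribute $q-N\le0$ and $0$ to (5). Any other union of cells has measure $z$ with $z(1-z)\ge1/(2h)$. By Lemma 8,

$$\dim U_Z\le N(1-z)-\gamma z(1-z)\le\mathbb E\,N(\Omega\setminus Z)-\gamma/(2h).$$

By (6), this $Z$ contributes a positive value with probability at most $e^{-\gamma^2/(2h^2N)}$. There are at most $2^h$ unions of cells, which proves (2).

Now let $d\le2$. We claim that $h\le2$. Since $\Lambda_0$ has more than $2^{|J|}$ members, some $A\in\Lambda_0$ contains a coordinate $v\notin J$. The sets $(A+T)\setminus\{v\}$, for $T\in\Gamma$, are distinct and have size at most one. If $\Gamma$ had a subgroup of order four, the corresponding four sets would sum to $\varnothing$. This is impossible for distinct sets of size at most one, so the claim holds.

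If $h=1$, the right side of (5) is zero. If $\Gamma=\{\varnothing,T\}$, then $s(T)=\sigma$. A function vanishes on the cell $\{x^T=\mp1\}$ exactly when $x^Tf=\pm f$. Such members of $V$ are spanned by the $(q-\sigma)/2$ functions used in the proof of Proposition 3. Hence the right side of (5) is zero exactly when $|\sum_tX_t^T|\le\gamma$. In both cases, Theorem 5 and Proposition 3 give (3).

If $\gamma/\sqrt N\to\infty$, then (2) shows that $\mathbb P(\nu=0)\to1$. Otherwise $\gamma/\sqrt N$ is bounded along a subsequence. There the central limit theorem keeps $\omega(N,\gamma)$ bounded away from one, and Proposition 3 applies. □

## G Pairwise recovery on arbitrary graphs

*Proof of Corollary 6.* We count the pairs $\{A,A+T\}\subseteq\Lambda_G$.

- For $T=\{i\}$, they are $\{\varnothing,\{i\}\}$ and $\{\{j\},\{i,j\}\}$ for each neighbor $j$ of $i$. There are $1+\deg i$ of them.
- For $T=\{i,j\}$, they are $\{\{i\},\{j\}\}$, the pair $\{\varnothing,T\}$ if $T\in E$, and one pair for each common neighbor. There are at most $1+\deg i$ of them.
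- For $|T|\in\{3,4\}$, each pair partitions $T$. There are at most three such pairs, and at most one if $\Delta\le1$.
- For $|T|\ge5$, there are none.

The maximum count is $\Delta+1$, so $\sigma=q-2(\Delta+1)$, which is the stated value. Turning $G$ into the spanning star with center $i$ takes $(P-1-\deg i)+(|E|-\deg i)$ edits, and this is smallest when $\deg i=\Delta$. Now apply (3). □

*Proof of Theorem 7.* Multiplying all routes coordinatewise by one sign vector only changes the signs of columns of $M$. It also commutes with $x\mapsto-x$. Multiplying by an independent uniform vector, we may therefore assume that all $Y_t$, including $Y_{P+1}$, are independent and uniform.

Consider the first $P+m$ mirrored routes, where $m\ge|E|+1$. They contain $Y_t$ for $t\le\max(P,m)$ and $-Y_t$ for $t\le\min(P,m)$. Split $\Lambda_G$ into the odd model of singletons and the even model $\{\varnothing\}\cup E$.

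Suppose that $Y_1,\dots,Y_P$ identify the odd model and $Y_1,\dots,Y_m$ identify the even model. Let $f=f_{\rm odd}+f_{\rm even}$ vanish on the shell. Both parts vanish at $Y_t$ for $t\le\min(P,m)$, so one part is identically zero. The other part then vanishes at $Y_t$ for all $t\le\max(P,m)$, so it is zero too. Thus the shell identifies (1).

By the count in the proof of Corollary 6, the odd model contains at most one pair for each $T$. The even model contains at most $\max(\kappa+1,3)$. Their margins are therefore at least $P-2$ and $m-2\kappa-6$. By (2), the failure probability is at most

$$C(P^{-c}+m^{-c})+C\exp\!\big(-c\,(m-2\kappa-6)_+^2/m\big).\tag{13}$$

**(i)** Take $m=P+1$. Then $m-2\kappa-6\ge2P^{2/3}-5$, so (13) is $O(P^{-c})$.

**(ii)** Suppose first that $2\Delta\le|E|+P/2$. Corollary 6 gives both $\sigma\ge P/2-1$ and $\sigma\ge q-2P$. Hence $5\sigma\ge q-4$, and (2) with $N=q$ proves the claim.

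Suppose instead that $2\Delta>|E|+P/2$. Since $\Delta\le\min(|E|,P)$, we have $P/2<|E|<2P$. The graph contains a copy of $K_{2,\kappa}$, and at most $\kappa+2$ of its $2\kappa$ edges meet a given vertex of maximum degree. Thus $|E|\ge\Delta+\kappa-2$. For $m=|E|+1$, this gives

$$m-2\kappa-6\ge2\Delta-|E|-9>P/2-9 .$$

So (13) is again $O(P^{-c})$, and the number of routes is $P+m=P+1+|E|$. □
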